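\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bR}{{\bf R}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bF}{{\bf F}}
\newcommand{\bB}{{\bf B}}
\newcommand{\nr}[1]{\|{\bf R}_{#1}\|_{A^{-1}}}

\title{Two-sided a posteriori bounds and the superlinear convergence\\ of randomly started block conjugate gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known {\it a posteriori} bounds show that block Conjugate Gradients (block CG) accelerates once its Krylov subspace has captured some eigenvectors. We prove a converse, in exact arithmetic and for a Gaussian initial guess. With probability at least $1-\delta$, the error reduction over every window of iterations agrees, up to a factor $C$, with the error of a single-vector comparison process determined by the angles between eigenvectors and the Krylov subspace. The factor $C$ is polynomial in the order of the matrix, its condition number, $1/\delta$, and the size of the initial error relative to the noise level. It is inversely proportional to a relative eigenvalue gap that ignores clusters no larger than the block size, and this dependence is optimal. It follows that the logarithm of the error is within $\log C$ of a concave function of the iteration number. Conversely, every nonincreasing concave curve is attained, up to a polynomial factor, by some matrix. All results include block size one.
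\end{abstract}

\section{Introduction}\label{sec:intro}

The conjugate gradient method (CG) \cite{HS} for a symmetric positive definite (s.p.d.) system $Ax=b$ of order $n$ is said to converge {\em superlinearly}: on a logarithmic scale, the graph of the $A$-norm of its error tends to become steeper as the iteration proceeds. The accepted explanation is that of van der Sluis and van der Vorst \cite{SV}; see also \cite{VV}. Once some Ritz values are close to eigenvalues, CG is, up to a moderate factor, at least as fast as a comparison process from which those eigenvalues have been removed. Simoncini and Szyld \cite{SS} obtained bounds of the same type from angles between the Krylov subspace and invariant subspaces.

The same behavior is seen in O'Leary's block CG method \cite{OL} for
\begin{equation}\label{eq:system}
A\bX=\bB,\qquad \bX,\bB\in\mathbb R^{n\times s}.
\end{equation}
Schaerer, Szyld and Torres \cite{SST} studied both types of bound in this setting. From experiments with random initial guesses they concluded that the bounds reproduce the slope of the convergence curve, that a larger block is faster because it captures more eigenvalues, and that the block size should be comparable to the size of the eigenvalue clusters.

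These are upper bounds, and they leave two questions open. First, is the capture of eigenvectors the {\em only} cause of acceleration? Second, is the convergence curve really superlinear, in the sense that a rate of convergence, once reached, is kept? Some assumption is needed, since for specially constructed data the error can follow any strictly decreasing curve \cite{HS,Meu}; see \cite{GPS} for GMRES.

The closest earlier work on the second question is that of Beckermann and Kuijlaars \cite{BK,BK2}. For $s=1$ and sequences of matrices with a sufficiently regular limiting eigenvalue distribution, they found a concave asymptotic upper bound and conditions under which it is sharp. Kuijlaars \cite{Kui} identified the eigenvalues that converge in that limit, and Beckermann and Helart \cite{BH} proved an upper bound of this form for a single matrix, for a class of distributions. For Gaussian blocks there are recent {\it a priori} upper bounds for linear systems \cite{CHLZ} and for dominant or invariant subspaces \cite{MMM,CEMMR,KS}. We know of no earlier result that describes, from both sides, the progress over an arbitrary window of iterations for an arbitrary fixed matrix.

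In this paper we answer both questions for a Gaussian initial guess, up to an explicit factor. Let $\gamma_m(\lambda)$ be the sine of the largest angle between the $m$th block Krylov subspace and the part of the eigenspace of $\lambda$ present in the initial residual. Let $\varepsilon_{m,j}$ be the error of {\em single-vector} CG after $j$ steps, when its initial error has the components $\gamma_m(\lambda)$. In Section~\ref{sec:model} we show that, with probability at least $1-\delta$, the block residuals satisfy
\begin{equation}\label{eq:intro}
C^{-1}\,\varepsilon_{m,j}\,\nr{m-j}\le\nr{m}\le\varepsilon_{m,j}\,\nr{m-j}
\qquad (1\le j\le m\le n).
\end{equation}
Here $C$ is a polynomial in $n$, the condition number, $1/\delta$ and the ratio of the initial error to the noise level, divided by a relative gap $g$ of order $s$. Gaps of this order also govern the bounds in \cite{MMM,KS}. By the left inequality, block CG cannot beat worst-case CG on a set of eigenvalues by much more than the factor $C$, unless it captures one of them.

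The angles decrease with $m$, so \eqref{eq:intro} implies that no window of iterations is worse than an earlier window of the same length by more than the factor $C$. In Section~\ref{sec:curves} we deduce that $\log\nr{m}$ is within $\log C$ of a concave function, and we show that every nonincreasing concave curve occurs, up to a polynomial factor. The examples of Section~\ref{sec:examples} show that the factor $1/g$ is optimal: clusters of $s+1$ eigenvalues can produce an arbitrarily steep drop followed by a plateau, whereas clusters of $s$ eigenvalues do not affect $C$.

The factor $C$ is large. Our results describe the shape of the curve on scales exceeding $C$, and they are not meant as practical error estimates. Exact arithmetic is assumed throughout.

Bold letters denote block vectors, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\bR\|_{A^{-1}}^2=\trace(\bR^TA^{-1}\bR)$. The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_n$, the set of distinct eigenvalues is $\Sigma$, and $\kappa=\lambda_n/\lambda_1$. Coordinate vectors are denoted by $e_i$. The divided difference of a polynomial $p$ is $p[x,x']=(p(x)-p(x'))/(x-x')$, with $p[x,x]=p'(x)$.

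\section{Block CG}\label{sec:bcg}

This section fixes the formulation of the method and the probabilistic model. Let $\bX_*$ solve \eqref{eq:system}, let $\bR_0=\bB-A\bX_0\ne0$, and let $\mathbb K_m\subseteq\mathbb R^n$ be the span of the columns of $\bR_0,A\bR_0,\dots,A^{m-1}\bR_0$, with $\mathbb K_0=\{0\}$. The iterate $\bX_m$ minimizes
\[
\|\bX_*-\bX_m\|_A=\nr{m},\qquad \bR_m=\bB-A\bX_m,
\]
subject to the columns of $\bX_m-\bX_0$ lying in $\mathbb K_m$. This definition needs no assumption on the rank of the residual blocks. Note that $\bR_n=0$.

\subsection{Residual polynomials}

After an orthogonal change of basis we may assume that $A=\diag(\lambda_1,\dots,\lambda_n)$. Put
\[
\bW=\frac{A^{-1/2}\bR_0}{\|A^{-1/2}\bR_0\|},
\]
and let $w_1^T,\dots,w_n^T$ be its rows. Then $\|\bW\|=1$ and $\sum_i\|w_i\|^2\le s$.

Let $\mathbb P_m$ be the space of polynomials $p(x)=\sum_{k=0}^mx^kp_k$ with coefficients $p_k\in\mathbb R^s$. As in \cite{SST}, we write $p(A)\circ\bW=\sum_kA^k\bW p_k$. The $i$th entry of this vector is $w_i^Tp(\lambda_i)$. Let
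\[
\mathbb L_m=\{p(A)\circ\bW:\ p\in\mathbb P_m,\ p(0)=0\}=A^{1/2}\mathbb K_m,
\]
and let $Q_m$ be the orthogonal projector onto $\mathbb L_m^\perp$. For a unit vector $c\in\mathbb R^s$, the minimization property gives
\begin{equation}\label{eq:z}
z_m:=Q_m\bW c=\frac{A^{-1/2}\bR_mc}{\|A^{-1/2}\bR_0\|}.
\end{equation}
A {\em residual polynomial} for $c$ at step $m$ is any $q\in\mathbb P_m$ with $q(0)=c$ and $q(A)\circ\bW=z_m$. At least one exists, since $\bW c-z_m\in\mathbb L_m$.

\subsection{Random initial blocks}\label{sec:random}

Let ${\bf G}$ be an $n\times s$ matrix with independent standard normal entries, and let $\sigma>0$. By a {\em Gaussian start} we mean either of the following.
\begin{itemize}
\item[(i)] $\bB$ is arbitrary, and $\bX_0$ is a fixed matrix plus $\sigma{\bf G}$. We put $\bF=(\bX_*-\bX_0)/\sigma$.
\item[(ii)] $\bX_0$ is arbitrary, and $\bB$ is a fixed matrix plus $\sigma{\bf G}$. We put $\bF=\bR_0/\sigma$.
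\end{itemize}
Model (i) allows $\bB=[b,\dots,b]$, which is how the experiments of \cite{SST} accelerate the solution of a single system. In both models we let
\[
\nu=\|\bF\|,\qquad \omega=\sqrt\kappa\,\nu .
\]
If the mean of $\bF$ has norm $O(\sqrt n)$, then $\nu=O(\sqrt n)$ with high probability.

In the eigenbasis, the entries of $\bF$ are still independent normal variables of variance one. Denote its rows by $f_i^T$. Since $\bW=A^{\pm1/2}\bF/\|A^{\pm1/2}\bF\|$, we have
\begin{equation}\label{eq:rows}
w_i=d_if_i\quad\mbox{with}\quad d_i\ge1/\omega,
\end{equation}
and the ratios $d_i/d_k$ are deterministic.

We say that a random variable $\xi\ge0$ has a {\em Cauchy tail} if $\Pr(\xi>t)\le1/t$ for all $t>0$. The following lemma contains all the probability that we need.

\begin{lemma}\label{lem:tail}
{\rm(a)} If $f$ is a normal vector with identity covariance and $a$ is a unit vector independent of $f$, then $1/|a^Tf|$ has a Cauchy tail.

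{\rm(b)} If $\xi_1,\dots,\xi_k$ have Cauchy tails, then, whatever their joint distribution, $\Pr(\sum_i\xi_i^2>t^2)\le2k/t$.
\end{lemma}

\begin{proof}
Given $a$, the density of $a^Tf$ is at most $1/\sqrt{2\pi}<1/2$, which proves (a). The probability in (b) is at most $\sum_i\mathbb E\min(1,\xi_i^2/t^2)$, and each term equals $\int_0^1\Pr(\xi_i>t\sqrt x)\,dx\le2/t$.
\end{proof}

\section{A two-sided {\it a posteriori} model for block CG}\label{sec:model}

We now define the comparison process. For $\lambda\in\Sigma$, let $\Pi_\lambda$ be the spectral projector and let $\mathbb V_\lambda$ be the range of $\Pi_\lambda\bW$. This is the part of the eigenspace that the method can reach. All vectors $p(A)\circ\bW$ lie in $\mathbb V=\bigoplus_\lambda\mathbb V_\lambda$. Define
\[
\gamma_m(\lambda)=\max\{\|Q_mv\|:\ v\in\mathbb V_\lambda,\ \|v\|\le1\}.
\]
This is the sine of the largest angle between a vector of $\mathbb V_\lambda$ and $A\mathbb K_m$ in the $A^{-1}$-inner product, the type of quantity used in the subspace-based bound of \cite{SS,SST}. For a scalar or vector polynomial $p$, put
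\[
\|p\|_{(m)}=\Big(\sum_{\lambda\in\Sigma}\gamma_m(\lambda)^2\|p(\lambda)\|^2\Big)^{1/2},
\]
and let
\begin{equation}\label{eq:comparison}
\varepsilon_{m,j}=\min\{\|\psi\|_{(m)}:\ \psi\mbox{ scalar},\ \deg\psi\le j,\ \psi(0)=1\}.
\end{equation}
Thus $\varepsilon_{m,j}$ is the $A$-norm of the error after $j$ steps of single-vector CG, if the initial error has a component of $A$-norm $\gamma_m(\lambda)$ in each eigenspace. No set of eigenvalues has to be selected for deflation, because each eigenvalue is damped according to how well it has been captured. The subspaces $\mathbb L_m$ are nested, and therefore
\begin{equation}\label{eq:monotone}
\varepsilon_{k,j}\le\varepsilon_{m,j}\qquad\mbox{for }k\ge m.
\end{equation}

The {\em gap} $g$ is the largest number in $(0,1]$ with the following property. For each $\lambda\in\Sigma$, the open interval
\[
I_\lambda=\big((1-g)\lambda,\,(1+g)\lambda\big)
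\]
either contains at most $s$ eigenvalues, counted with multiplicity, or contains no eigenvalue other than $\lambda$. Every s.p.d.\ matrix has a positive gap, whatever its multiplicities, and for $s<n$
\[
g\ge\min_{1\le i\le n-s}\frac{\lambda_{i+s}-\lambda_i}{\lambda_{i+s}+\lambda_i}.
\]

\subsection{Upper bound}

The upper bound is elementary and holds for every initial block.

\begin{prop}\label{prop:upper}
For every scalar polynomial $\psi$ and every $x$ in $\mathbb V$ or in its complexification,
\begin{equation}\label{eq:basic}
\|Q_m\psi(A)x\|\le\|\psi\|_{(m)}\|x\|.
\end{equation}
Consequently $\|z_m\|\le\varepsilon_{m,j}\|z_{m-j}\|$ for all $c$ and all $1\le j\le m$.
\end{prop}

\begin{proof}
The left side of \eqref{eq:basic} is at most $\sum_\lambda|\psi(\lambda)|\,\gamma_m(\lambda)\,\|\Pi_\lambda x\|$, and the Cauchy--Schwarz inequality applies. If $\deg\psi\le j$ and $\psi(0)=1$, then $\psi(A)z_{m-j}-\bW c\in\mathbb L_m$. Hence $z_m=Q_m\psi(A)z_{m-j}$, and the second claim follows.
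\end{proof}

\subsection{Lower bound}

To reverse the inequality we must extract, from a vector polynomial of degree $m$, a scalar polynomial of degree at most $j$ that accounts for the last $j$ steps alone. In this subsection we do so deterministically, in terms of two parameters $\alpha$ and $\beta$.

Fix $m\ge1$, a unit vector $c$, and a residual polynomial $q$ for $c$ at step $m$. Suppose that $\alpha\ge1$ satisfies
\begin{equation}\label{eq:alpha}
\|q\|_{(m)}\le\alpha\|z_m\|.
\end{equation}
The second parameter measures how well the columns of $\bW$ separate neighboring eigenvectors. Let $\beta_\lambda\in[1,\infty]$ be the least number such that, for every unit vector $v\in\mathbb V_\lambda$, there is a $u\in\mathbb R^s$ with
\begin{equation}\label{eq:beta}
\|u\|\le\beta_\lambda,\qquad (\bW u-v)_i=0\quad\mbox{whenever }\lambda_i\in I_\lambda .
\end{equation}
Put $\beta=(\sum_\lambda\beta_\lambda^2)^{1/2}$, and suppose that $\beta<\infty$. Note that $\beta\ge|\Sigma|^{1/2}$.

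The case of a window that begins at step zero is immediate. The scalar polynomial $c^Tq$ has value one at the origin, and $\|z_0\|\le1$, so
\begin{equation}\label{eq:fromzero}
\varepsilon_{m,m}\|z_0\|\le\alpha\|z_m\|.
\end{equation}
For other windows we need to control $q$ near the eigenvalues as well as at them. The next lemma is a local inequality of Markov type. It allows eigenvalues in $I_\lambda$ to be arbitrarily close to each other.

\begin{lemma}\label{lem:markov}
If $\lambda\in\Sigma$ and $x$ is real with $|x-\lambda|\le g\lambda/(3m)$, then
\[
\gamma_m(\lambda)\,\|q[\lambda,x]\|\le\frac{3em}{g\lambda}\,\alpha\beta_\lambda\|z_m\|.
\]
\end{lemma}

\begin{proof}
We may assume that $\gamma:=\gamma_m(\lambda)>0$. Choose a unit vector $v\in\mathbb V_\lambda$ with $\|Q_mv\|=\gamma$, take $u$ as in \eqref{eq:beta}, and write $\bW u=v+h$. Then $h\in\mathbb V$, and $h$ is supported on the indices $i$ with $|\lambda_i-\lambda|\ge g\lambda$. On the complex disc $|\zeta-\lambda|\le r:=g\lambda/3$ define
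\[
H(\zeta)=v+\frac{\lambda-\zeta}{\lambda}\,A(A-\zeta I)^{-1}h,
\]
where the inverse is taken on the support of $h$. This function is analytic in a neighborhood of the disc and takes values in the complexification of $\mathbb V$. On the support of $h$ we have $|\lambda_i-\zeta|\ge2g\lambda/3$, so
\[
\frac{|\lambda-\zeta|}{\lambda}\,\frac{\lambda_i}{|\lambda_i-\zeta|}
\le\frac g3\Big(1+\frac{1+g/3}{2g/3}\Big)=\frac{1+g}2\le1 .
\]
The supports of $v$ and $h$ are disjoint, and hence $\|H(\zeta)\|\le\|\bW u\|\le\beta_\lambda$.

Let $\phi=a^Tq$, where $a\in\mathbb R^s$ is a unit vector. From $(A-\zeta I)H(\zeta)=\lambda^{-1}(\lambda-\zeta)A\bW u$ we get
\[
\big(\phi(A)-\phi(\zeta)I\big)H(\zeta)=\frac{\lambda-\zeta}{\lambda}\,A\,\phi[A,\zeta]\,\bW u .
\]
The polynomial $\phi[\,\cdot\,,\zeta]$ has degree at most $m-1$, so $Q_m$ annihilates the right side. By \eqref{eq:basic} and \eqref{eq:alpha},
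\[
|\phi(\zeta)|\,\|Q_mH(\zeta)\|=\|Q_m\phi(A)H(\zeta)\|\le M:=\alpha\beta_\lambda\|z_m\|.
\]
Therefore the analytic function $\chi(\zeta)=\gamma^{-1}(Q_mv)^TQ_mH(\zeta)$ satisfies $\chi(\lambda)=\gamma$ and $|\phi\chi|\le M$ on the disc.

We finish with the argument behind Mahler's coefficient inequality \cite{Mah}. In the variable $t=(\zeta-\lambda)/r$, factor $\phi=\prod_{k=1}^m(a_k+b_kt)$, where $b_k=0$ is allowed. Replace each factor with $|b_k|>|a_k|$ by $\bar b_k+\bar a_kt$, and call the result $\tilde\phi$. Then $|\tilde\phi|=|\phi|$ for $|t|=1$, and the maximum principle applied to $\tilde\phi\chi$ gives
\[
\gamma\prod_{k=1}^m\max(|a_k|,|b_k|)\le M .
\]
For $|t|\le1/m$ the product rule now yields $|d\phi/dt|\le m(1+1/m)^{m-1}M/\gamma\le emM/\gamma$. Hence $|\phi[\lambda,x]|\le emM/(\gamma r)$. Maximizing over $a$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:det}
Assume \eqref{eq:alpha} with $\alpha\ge1$, and assume $\beta<\infty$. Then for $1\le j\le m$,
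\[
\varepsilon_{m,j}\,\|z_{m-j}\|\le\frac{26\,m\sqrt s\,\alpha\beta}{g}\,\|z_m\|.
\]
\end{theorem}

\begin{proof}
Write $y=z_{m-j}$ and $z=z_m$. In this proof, the subscript $i$ denotes an entry of a vector. The constant polynomial gives $\varepsilon_{m,j}\le|\Sigma|^{1/2}\le\beta$, so the claim holds if $\|y\|\le2\|z\|$. Assume that $\|y\|>2\|z\|$, and define
\begin{equation}\label{eq:psi}
\psi(x)=-\sum_{i=1}^ny_i\,\lambda_i\,w_i^Tq[x,\lambda_i].
\end{equation}

{\em Degree.} If $q(x)=\sum_kx^kq_k$, then
\[
\psi(x)=-\sum_{k=1}^m\sum_{l=1}^{k}x^{k-l}\,y^TA^l\bW q_k .
\]
Since $y\perp\mathbb L_{m-j}$, the terms with $l\le m-j$ vanish. Thus $\deg\psi\le j-1$.

{\em Value at the origin.} We have $\lambda_iq[0,\lambda_i]=q(\lambda_i)-c$. Moreover $y=Q_{m-j}\bW c$ and $z=Q_my$. Hence
\begin{equation}\label{eq:psi0}
\psi(0)=y^T(\bW c-z)=\|y\|^2-\|z\|^2\ge\tfrac34\|y\|^2>0 .
\end{equation}

{\em Values on the spectrum.} Fix $\lambda\in\Sigma$. Then $|\psi(\lambda)|\le\|y\|\,\|t\|$, where $t_i=\lambda_iw_i^Tq[\lambda,\lambda_i]$. If $|\lambda_i-\lambda|\le g\lambda/(3m)$, then $\lambda_i\le4\lambda/3$, and Lemma~\ref{lem:markov} gives
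\[
\gamma_m(\lambda)\,|t_i|\le\frac{4em}g\,\alpha\beta_\lambda\|z\|\,\|w_i\|.
\]
For all other $i$ we have $\lambda_i/|\lambda_i-\lambda|\le1+3m/g\le4m/g$, and so
\[
|t_i|\le\frac{4m}g\,\big|(\bW q(\lambda)-z)_i\big|.
\]
Using $\sum_i\|w_i\|^2\le s$, $\|\bW\|=1$ and $\gamma_m(\lambda)\le1$, we obtain
\[
\gamma_m(\lambda)|\psi(\lambda)|\le\frac{4m}g\,\|y\|
\Big(e\sqrt s\,\alpha\beta_\lambda\|z\|+\gamma_m(\lambda)\|q(\lambda)\|+\|z\|\Big).
\]
Take Euclidean norms over $\lambda\in\Sigma$ and use \eqref{eq:alpha}:
\[
\|\psi\|_{(m)}\le\frac{4m}g\big(e\sqrt s\,\alpha\beta+\alpha+\beta\big)\|y\|\,\|z\|
\le\frac{4(e+2)\,m\sqrt s\,\alpha\beta}{g}\,\|y\|\,\|z\|.
\]
The polynomial $\psi/\psi(0)$ is admissible in \eqref{eq:comparison}. The theorem follows from \eqref{eq:psi0}, because $16(e+2)/3<26$.
\end{proof}

For $s=1$, formula \eqref{eq:psi} is a variant of the classical integral representation of associated orthogonal polynomials \cite{VA}. It takes the place of the quotient of two residual polynomials, which is in general not a polynomial.

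\subsection{The two-sided bound for a Gaussian start}

We next show that $\alpha$ and $\beta$ are of polynomial size, however the eigenvalues are spaced. The auxiliary vectors chosen in the proofs are defined by semialgebraic conditions, so they can be chosen measurably.

\begin{lemma}\label{lem:beta}
For a Gaussian start and $t>0$, we have $\beta\le\omega t$ with probability at least $1-2n/t$.
\end{lemma}

\begin{proof}
Suppose first that $\lambda$ has multiplicity at most $s$. Then $I_\lambda$ contains at most $s$ eigenvalues. For each $i$ with $\lambda_i=\lambda$, choose a unit vector $a_i$ orthogonal to the at most $s-1$ vectors $f_k$ with $k\ne i$ and $\lambda_k\in I_\lambda$, and depending only on them. Let $u_i=a_i/(w_i^Ta_i)$. By \eqref{eq:rows} and Lemma~\ref{lem:tail}(a), $\|u_i\|\le\omega\xi_i$, where $\xi_i$ has a Cauchy tail. For $v=\sum_iv_ie_i\in\mathbb V_\lambda$, the vector $u=\sum_iv_iu_i$ satisfies the equations in \eqref{eq:beta}. Hence $\beta_\lambda^2\le\omega^2\sum_{\lambda_i=\lambda}\xi_i^2$.

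Suppose next that $\lambda$ has multiplicity greater than $s$. Then $I_\lambda$ contains no other eigenvalue. Let $\bF_\lambda$ consist of the rows $f_i^T$ with $\lambda_i=\lambda$. Almost surely it has full column rank, and $\trace(\bF_\lambda^T\bF_\lambda)^{-1}=\sum_{k=1}^s\xi_{\lambda,k}^2$, where $1/\xi_{\lambda,k}$ is the distance from the $k$th column to the span of the others. Lemma~\ref{lem:tail}(a), applied with a unit vector orthogonal to that span, shows that $\xi_{\lambda,k}$ has a Cauchy tail. By \eqref{eq:rows},
\begin{equation}\label{eq:tall}
\|u\|^2\le\omega^2\Big(\sum_{k=1}^s\xi_{\lambda,k}^2\Big)\|\Pi_\lambda\bW u\|^2\qquad\mbox{for all }u\in\mathbb R^s,
\end{equation}
and so $\beta_\lambda^2\le\omega^2\sum_k\xi_{\lambda,k}^2$.

In both cases the bound obtained is at least one, since $\mathbb V_\lambda\neq\{0\}$ almost surely and $\|u\|\ge\|\bW u\|\ge1$ in \eqref{eq:beta}. Altogether, $\beta^2/\omega^2$ is bounded by the sum of the squares of at most $n$ variables with Cauchy tails. Apply Lemma~\ref{lem:tail}(b).
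\end{proof}

The residual polynomial depends on all rows of $\bF$. We deal with this by leaving out one row at a time, a standard device in the study of smallest singular values; see, e.g., \cite{SaST}.

\begin{lemma}\label{lem:alpha}
Fix $m\ge1$, a unit vector $c$ and $t>0$. For a Gaussian start, with probability at least $1-4n/t$, every residual polynomial $q$ for $c$ at step $m$ satisfies $\|q\|_{(m)}\le\sqrt5\,\omega t\,\|z_m\|$.
\end{lemma}

\begin{proof}
If $\lambda$ has multiplicity greater than $s$, then $\Pi_\lambda\bW q(\lambda)=\Pi_\lambda z_m$, and \eqref{eq:tall} gives $\|q(\lambda)\|^2\le\omega^2\|z_m\|^2\sum_k\xi_{\lambda,k}^2$. For the other eigenvalues we use $\gamma_m(\lambda)^2\le\sum_{\lambda_i=\lambda}\|Q_me_i\|^2$. By Lemma~\ref{lem:tail}(b), applied to at most $2n$ variables, it suffices to prove for each $i$ that
\begin{equation}\label{eq:loo}
\|Q_me_i\|\,\|q(\lambda_i)\|\le\omega(\xi+2\xi')\|z_m\|,
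\end{equation}
where $\xi$ and $\xi'$ have Cauchy tails and do not depend on the choice of $q$. Indeed, $(\xi+2\xi')^2\le5(\xi^2+\xi'^2)$.

On $\mathbb P_m$ define the seminorm $|p|_i=\big(\sum_{k\ne i}(w_k^Tp(\lambda_k))^2\big)^{1/2}$. Up to a scalar factor it is determined by the rows $f_k^T$ with $k\neq i$. The two minimizers below can therefore be chosen independently of $f_i$.

Let $p_*$ minimize $|p|_i$ subject to $p(0)=0$ and $\|p(\lambda_i)\|=1$. The minimum is attained, because the least value of $|p|_i^2$ for a prescribed $p(\lambda_i)$ is attained and is a quadratic form in $p(\lambda_i)$. Put $a=p_*(\lambda_i)$. The vector $p_*(A)\circ\bW$ is annihilated by $Q_m$, and it is the sum of $(w_i^Ta)e_i$ and a vector of norm $|p_*|_i$. Thus $|w_i^Ta|\,\|Q_me_i\|\le|p_*|_i$. By minimality,
\begin{equation}\label{eq:loo1}
|w_i^Ta|\,\|Q_me_i\|\,\|p(\lambda_i)\|\le|p|_i\qquad\mbox{for all }p\in\mathbb P_m\mbox{ with }p(0)=0 .
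\end{equation}

Let $q_*$ minimize $|p|_i$ subject to $p(0)=c$, and write $q_*(\lambda_i)=\|q_*(\lambda_i)\|a'$ with $\|a'\|=1$. The normal equations give
\[
|q_*|_i^2+|q-q_*|_i^2=|q|_i^2\le\|z_m\|^2 .
\]
Since $Q_m(q_*(A)\circ\bW)=z_m$, separating the $i$th entry as before gives
\begin{equation}\label{eq:loo2}
|w_i^Ta'|\,\|Q_me_i\|\,\|q_*(\lambda_i)\|\le\|z_m\|+|q_*|_i\le2\|z_m\|.
\end{equation}
Now apply \eqref{eq:loo1} to $p=q-q_*$, and combine it with \eqref{eq:loo2} and \eqref{eq:rows}. This proves \eqref{eq:loo} with $\xi=1/|f_i^Ta|$ and $\xi'=1/|f_i^Ta'|$, which have Cauchy tails by Lemma~\ref{lem:tail}(a).
\end{proof}

We can now state the main result. The choice $K=n$ covers the whole iteration.

\begin{theorem}[Two-sided comparison]\label{thm:main}
Let $A$ be s.p.d., let $1\le s\le n$, $K\ge1$ and $0<\delta<1$, and run block CG from a Gaussian start. Put
\begin{equation}\label{eq:C}
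C=\frac{2000\,K^2n^2s^{3/2}\,\kappa\,\nu^2}{\delta^2\,g}.
\end{equation}
With probability at least $1-\delta$, simultaneously for all $1\le j\le m\le K$,
\begin{equation}\label{eq:main}
C^{-1}\,\varepsilon_{m,j}\,\nr{m-j}\le\nr{m}\le\varepsilon_{m,j}\,\nr{m-j},
\end{equation}
and the same inequalities hold for each column of the residual. For $j=m$, the factor $C$ may be replaced by $18Kns\sqrt\kappa\,\nu/\delta$, which does not involve the gap.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:beta} with $t=4n/\delta$. Apply Lemma~\ref{lem:alpha} with $t=8Kns/\delta$ to each $m\le K$ and to each of the $s$ coordinate vectors $c$. With probability at least $1-\delta$, we have $\beta\le4\omega n/\delta$, and \eqref{eq:alpha} holds in all these cases with $\alpha=18\omega Kns/\delta$. On this event $\alpha\ge\beta\ge1$. The inequalities for the columns now follow from \eqref{eq:z}, Proposition~\ref{prop:upper}, Theorem~\ref{thm:det} and \eqref{eq:fromzero}, since $26\cdot18\cdot4<2000$. The number $\varepsilon_{m,j}$ is the same for all columns, so squaring and summing gives \eqref{eq:main}.
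\end{proof}

For a nonempty set $S\subseteq\Sigma$, let $\mu_j(S)$ be the minimum of $\max_{\lambda\in S}|\psi(\lambda)|$ over scalar polynomials with $\deg\psi\le j$ and $\psi(0)=1$. This is the worst-case error reduction in $j$ steps of CG for a matrix with spectrum $S$ \cite{Gre}. From \eqref{eq:comparison} we have $\varepsilon_{m,j}\ge\mu_j(S)\min_{\lambda\in S}\gamma_m(\lambda)$. This gives a converse to the explanation of superlinearity in \cite{SV,SS,SST}.

\begin{corollary}\label{cor:onlyif}
On the event of Theorem~\ref{thm:main}, suppose that for some $1\le j\le m\le K$, some $S\subseteq\Sigma$ and some $t>0$,
\[
0<\nr{m}\le t\,\mu_j(S)\,\nr{m-j}.
\]
Then $\gamma_m(\lambda)\le Ct$ for some $\lambda\in S$.
\end{corollary}

In other words, if block CG outperforms worst-case CG on $S$ by much more than the factor $C$, then it has captured the whole reachable eigenspace of some eigenvalue in $S$. Apart from the factor $C$, the block size enters \eqref{eq:main} only through the angles.

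\section{Convergence curves}\label{sec:curves}

We turn to the shape of the graph of $\log\nr{m}$. We show first that it is nearly concave, and then that every nonincreasing concave shape occurs.

\subsection{The curve is nearly concave}

\begin{theorem}\label{thm:concave}
On the event of Theorem~\ref{thm:main}, let $K'$ be the largest $m\le K$ with $\bR_m\ne0$. Then
\begin{equation}\label{eq:neverslow}
\frac{\nr{k}}{\nr{k-j}}\le C\,\frac{\nr{m}}{\nr{m-j}}\qquad\mbox{for }1\le j\le m\le k\le K' .
\end{equation}
Moreover, there is a nonincreasing concave function $\varphi$ on $[0,K']$ such that
\[
\varphi(m)-\log C\le\log\nr{m}\le\varphi(m)\qquad\mbox{for }m=0,\dots,K' .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:main} and \eqref{eq:monotone}, the left side of \eqref{eq:neverslow} is at most $\varepsilon_{k,j}\le\varepsilon_{m,j}$, and $\varepsilon_{m,j}$ is at most the right side.

Let $a_m=\log\nr{m}$. Taking $k=m+j$ in \eqref{eq:neverslow} gives
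\begin{equation}\label{eq:midpoint}
a_{m-j}+a_{m+j}\le2a_m+\log C .
\end{equation}
Fix $0\le l<l'\le K'$. Let $D_m$ be the height above $a_m$ of the chord from $(l,a_l)$ to $(l',a_{l'})$, and let $D$ be the largest value of $D_m$ for $l\le m\le l'$. If $D>0$, it is attained at an interior index $m$. Take $j=\min(m-l,l'-m)$. One of $D_{m-j}$ and $D_{m+j}$ is zero, and the other is at most $D$. By \eqref{eq:midpoint}, $2D\le D+\log C$. Thus every chord lies at most $\log C$ above the sequence.

Let $\varphi$ be the least concave majorant of the points $(m,a_m)$. Its graph consists of such chords, and it is nonincreasing because $a_m$ is.
\end{proof}

Inequality \eqref{eq:neverslow} is an {\it a posteriori} bound that needs no Ritz values, angles or comparison run. The reduction achieved in the past bounds the reduction in the future, and the spectrum enters only through $\kappa$ and $g$.

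For a sequence of problems with $\log(\kappa\nu/g)=o(n)$, take $K=n$ and $\delta=1/n$. Then, with probability tending to one, $n^{-1}\log\nr{m}$ is within $o(1)$ of a concave function, uniformly up to termination. This is the scale on which the theory of \cite{BK} operates. Here the conclusion concerns the actual error, holds for all block sizes, and requires no limiting eigenvalue distribution.

\subsection{Every concave curve occurs}

A Jacobi matrix with a prescribed convergence curve for the first coordinate vector is easy to construct. A random start will follow the same curve if no eigenvector has a very small first entry. We arrange this with a weighted path Laplacian whose weights decrease.

Let $N\ge2$, let $\eta_1\ge\dots\ge\eta_{N-1}>0$, and put $\eta_0=\eta_N=0$. For $x=(x_0,\dots,x_{N-1})^T$, define the symmetric positive semidefinite matrix $L$ by
\[
(Lx)_k=u_k-u_{k+1},\qquad u_k=\eta_k(x_k-x_{k-1}),\qquad u_0=u_N=0 .
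\]
It is an unreduced tridiagonal matrix, so its eigenvalues are simple. The proof of the next lemma uses the monotonicity of a Tur\'an determinant, a classical tool for three-term recurrences; cf.\ \cite{DN}.

\begin{lemma}\label{lem:jacobi}
Let $\Theta=52N^{5/2}$. Every unit eigenvector $x$ of $L$ satisfies $|x_0|\ge1/\Theta$. Consecutive eigenvalues $\mu'<\mu''$ of $L$ satisfy $\mu''-\mu'\ge\mu''/\Theta^2$.
\end{lemma}

\begin{proof}
We first show that if $\mu>0$ and $(Lx)_k=\mu x_k$ for $1\le k\le N-1$, then
\begin{equation}\label{eq:growth}
\|x\|\le\Theta M,\qquad\mbox{where }M=\max\big(|x_0|,\,|u_1|/(N\mu)\big).
\end{equation}
Let $l\le N$ be the least positive index with $\eta_l<N^2\mu$, and put $v_k=u_k/(N\mu)$. For $1\le k<l$ we have $|x_k|\le|x_{k-1}|+|v_k|/N$ and $|v_{k+1}|\le|v_k|+|x_k|/N$. Hence $|x_{k-1}|\le e^2M$ and $|v_k|\le e^2M$ for $1\le k\le l$. If $l=N$, this proves \eqref{eq:growth}.

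Otherwise consider $J_k=u_k^2+\mu\eta_kx_{k-1}x_k$ for $l\le k\le N-1$. From $u_{k+1}=u_k-\mu x_k$ we obtain
\[
J_k=u_ku_{k+1}+\mu\eta_kx_k^2,\qquad J_{k+1}=u_ku_{k+1}+\mu\eta_{k+1}x_k^2 .
\]
So $J_k$ is nonincreasing, and
\[
J_k\le J_l=u_l^2+\mu u_lx_{l-1}+\mu\eta_lx_{l-1}^2\le3e^4N^2\mu^2M^2 .
\]
If $k\ge l$ and $\eta_k\ge\mu/4$, then
\[
J_k/\eta_k^2=x_k^2+x_{k-1}^2-(2-\mu/\eta_k)x_kx_{k-1}\ge(|x_k|-|x_{k-1}|)^2 .
\]
Since $4\sqrt3\,e^2<52$, this gives $|x_k|\le|x_{k-1}|+52NM$. If $\eta_k<\mu/4$, the $k$th equation gives $2\eta_k|x_k|\le\eta_k|x_{k-1}|+\eta_{k+1}|x_{k+1}|$, where the last term is absent for $k=N-1$. Backward induction then shows that $|x_k|\le|x_{k-1}|$ for all these $k$. Thus $|x_k|\le52N^2M$ for every $k$, which proves \eqref{eq:growth}.

An eigenvector with $\mu>0$ has $u_1=-\mu x_0$, so $M=|x_0|$. The eigenvector for $\mu=0$ is constant. This proves the first claim.

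The function $e_0^T(L-\mu I)^{-1}e_0$ has a zero $\mu\in(\mu',\mu'')$. For this $\mu$, the vector $x=(L-\mu I)^{-1}e_0$ has $x_0=0$ and $|u_1|=1$, so \eqref{eq:growth} gives $\|x\|\le\Theta/(N\mu)$. By the first claim, $\|x\|\ge1/(\Theta(\mu''-\mu))$. Therefore $\mu\le\Theta^2(\mu''-\mu)/N$, and
\[
\mu''\le(1+\Theta^2/N)(\mu''-\mu)\le\Theta^2(\mu''-\mu').\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:any}
Let $N\ge2$, and let $1=\tau_0\ge\tau_1\ge\dots\ge\tau_{N-1}>0$ be such that $\log\tau_m$ is concave in $m$. For every $s$ there is an s.p.d.\ matrix $A$ of order $n=Ns$, with
\[
\kappa\le5N^2,\qquad g\ge\frac{\tau_{N-1}}{3000\,N^7\,\tau_{N-2}},
\]
that has the following property. For any Gaussian start and any $0<\delta<1$, we have $\bR_N=0$ and, with probability at least $1-\delta$,
\[
C_1^{-1}\tau_m\le\frac{\nr{m}}{\nr{0}}\le C_1\tau_m\qquad(0\le m\le N-1),
\qquad C_1=\frac{700\,N^5n\,\nu}{\delta}.
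\]
\end{theorem}

\begin{proof}
{\em The matrix.} The numbers $\rho_k=\min(\tau_k/\tau_{k-1},\,1-1/N)$ are nonincreasing, and $\tau_k/e\le\rho_1\cdots\rho_k\le\tau_k$. Define
\[
h_1=\frac1{1-\rho_1},\qquad h_{k+1}=1+\rho_kh_k,\qquad\eta_k=\frac{h_k\rho_k}{1-\rho_k}.
\]
Then $h_2=h_1\le N$, and by induction the $h_k$ are nonincreasing. Hence so are the $\eta_k$, and $\rho_{N-1}\le\eta_k\le N^2$. Let $T=I+L$ and $A=T\otimes I_s$. The spectrum lies in $[1,1+4N^2]$, which bounds $\kappa$.

Comparison with the unweighted path shows that the positive eigenvalues of $L$ are at least $4\eta_{N-1}\sin^2(\pi/(2N))\ge4\rho_{N-1}/N^2$. By Lemma~\ref{lem:jacobi}, taking the minimum over consecutive eigenvalues of $L$,
\[
g\ge\min\frac{\mu''-\mu'}{1+\mu''}\ge\frac{2\rho_{N-1}}{\Theta^2N^2}.
\]
The stated bound on $g$ follows, since $2\rho_{N-1}\ge\tau_{N-1}/\tau_{N-2}$. The matrix $A$ has $N$ distinct eigenvalues, so $\bR_N=0$.

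{\em A scalar problem.} Let $p_k$ be the polynomial of degree $k$ with $p_k(T)e_0=e_k$, and let $\pi_k=p_k(0)$. Expanding in these polynomials gives
\[
b_m:=\min_{\deg\psi\le m,\ \psi(0)=1}\|\psi(T)e_0\|=\Big(\sum_{k=0}^m\pi_k^2\Big)^{-1/2}.
\]
Put $\hat\pi_k=(\rho_1\cdots\rho_k)^{-1}$. We have $\pi_0=\hat\pi_0=1$ and
\[
\pi_k=\pi_{k-1}+\frac1{\eta_k}\sum_{i<k}\pi_i,\qquad
\hat\pi_k=\hat\pi_{k-1}+\frac1{\eta_k}\Big(h_1-1+\sum_{i<k}\hat\pi_i\Big).
\]
The first relation is the summed three-term recurrence. The second holds because, by induction, the expression in parentheses equals $h_k\hat\pi_{k-1}$. Comparing them, we get $\pi_k\le\hat\pi_k\le h_1\pi_k$ by induction. Since $\pi_k$ increases with $k$,
\begin{equation}\label{eq:bm}
\frac{\tau_m}{3N}\le b_m\le N\tau_m .
\end{equation}
Let $\tilde b_m^{\,2}$ be the minimum of $\sum_{\lambda\in\Sigma}\psi(\lambda)^2$ over the same polynomials. By Lemma~\ref{lem:jacobi}, $b_m\le\tilde b_m\le\Theta b_m$.

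{\em The block problem.} Every eigenvalue of $A$ has multiplicity $s$. The rows of $\bW$ belonging to $\lambda$ form an $s\times s$ matrix of norm at most one, which is almost surely invertible, and whose inverse has norm $\beta_\lambda$. Hence
\[
\beta^{-2}\sum_\lambda\|p(\lambda)\|^2\le\|p(A)\circ\bW\|^2\le\sum_\lambda\|p(\lambda)\|^2 .
\]
Minimize over $p\in\mathbb P_m$ with $p(0)=c$, where $\|c\|=1$. The minimum of $\sum_\lambda\|p(\lambda)\|^2$ is $\tilde b_m^{\,2}$, because the components of $p$ decouple. Thus $b_m/\beta\le\|z_m\|\le\Theta b_m$, and $1/\beta\le\|z_0\|\le1$. With \eqref{eq:bm}, this proves the asserted inequalities with the factor $3N\Theta\beta$. By Lemma~\ref{lem:beta}, $\beta\le2\sqrt5\,Nn\nu/\delta$ with probability at least $1-\delta$, and then $3N\Theta\beta\le C_1$.
\end{proof}

Theorems~\ref{thm:concave} and~\ref{thm:any} match as follows. Consider families of problems in which $\kappa$, $1/g$ and $\nu$ are bounded by powers of $n$. With high probability their convergence curves are log-concave up to a power of $n$. Conversely, every nonincreasing log-concave curve whose one-step reduction factors are at least a negative power of $n$ is attained within such a family, to the same accuracy.

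\section{Examples}\label{sec:examples}

The following examples show that the gap, the condition number and the dimension must all enter $C$. We use model (i) with $\bB=0$ and $\bX_0=-{\bf G}$, so that $\bF={\bf G}$. The matrices are diagonal, with the eigenvalues in the order listed. By \eqref{eq:neverslow}, any valid factor is at least
\[
\Delta_m=\frac{\nr{m-1}\,\nr{m+1}}{\nr{m}^2}.
\]
The symbols $\lesssim$ and $\gtrsim$ hide constants that are almost surely positive and finite. They may depend on $s$ and $\bF$, but not on the small parameter $\epsilon$.

\begin{example}\label{ex:cluster}
We first relate the cluster size to the block size. Let $k=s+1$. For $t=1,\dots,k$, let $A$ have the eigenvalue $t$ with multiplicity $s$ and the simple eigenvalue $t+\epsilon$. Each cluster has $s+1$ members, and $g=\epsilon/(k+\epsilon)$ for small $\epsilon$.

Any residual polynomial at step $m$ satisfies $\|q(t)\|\lesssim\nr{m}$ for $t=1,\dots,k$. A polynomial of degree $k-1$ is determined by these values, and $\|q(0)\|=1$, so $\nr{k-1}\gtrsim1$. The polynomial $\psi(x)=\prod_{t=1}^k(1-x/t)$ shows that $\nr{k}\lesssim\epsilon$.

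At step $k+1$, a residual polynomial for $c=e_1$ has the form
\[
q(x)=\psi(x)(e_1+xd)+\sum_{t=1}^k\ell_t(x)q(t),\qquad d\in\mathbb R^s,
\]
where the $\ell_t$ are the Lagrange polynomials for the nodes $0,1,\dots,k$. Let $\bF'$ consist of the $k$ rows of $\bF$ that belong to the eigenvalues $t+\epsilon$, and let $D=\diag(1,\dots,k)$. Evaluating at $t+\epsilon$ and using $|\psi(t+\epsilon)|\gtrsim\epsilon$, we find
\[
\epsilon\,\|\bF'e_1+(D+\epsilon I)\bF'd\|\lesssim\nr{k+1}.
\]
The determinant of the $k\times k$ matrix $[\bF'e_1,\ D\bF']$ is a polynomial in the entries of $\bF'$. It is a nonzero Vandermonde determinant when $\bF'_{tl}=t^{l-1}$, so it is almost surely nonzero. Hence $\nr{k+1}\gtrsim\epsilon$ for small $\epsilon$, and
\[
\Delta_k\gtrsim1/\epsilon\gtrsim1/g .
\]

Thus the power of $g$ in \eqref{eq:C} cannot be improved in \eqref{eq:main} or \eqref{eq:neverslow}, and $g$ cannot be replaced by a gap of order $s+1$. For the same matrix and block size $s+1$, the gap is at least $1/(2k)$ for $\epsilon\le1/2$, so $C$ stays bounded as $\epsilon\to0$. This gives a precise form to the advice in \cite{SST} to match the block size to the cluster size.
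\end{example}

\begin{example}\label{ex:three}
Next let $A=\diag(\epsilon,2\epsilon,1)\otimes I_s$, so that $g=1/2$ for small $\epsilon$ and $\kappa=1/\epsilon$. We have $\nr{0}\gtrsim1$, and the polynomial $1-x$ gives $\nr{1}\lesssim\sqrt\epsilon$. The value at the origin of a quadratic polynomial is a combination, with bounded coefficients, of its values at the three eigenvalues. Hence $\nr{2}\gtrsim\sqrt\epsilon$, and $\Delta_1\gtrsim\sqrt\kappa$.

The same argument applies when $A$ has the eigenvalue $1$ with multiplicity $n-2s$, and the eigenvalues $2$ and $3$ with multiplicity $s$. Here $\kappa=3$ and $g=1/3$. For fixed $s$ and large $n$, with probability at least $1/2$, the norm $\nr{0}$ is of order $\sqrt n$, while $\nr{1}$ and $\nr{2}$ are of order one. Thus $\Delta_1$ is of order $\sqrt n$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

For a Gaussian start, in exact arithmetic and up to the factor \eqref{eq:C}, the angles between eigenvectors and the block Krylov subspace determine the progress of block CG over every window of iterations. Within this accuracy, the capture of eigenvectors is necessary for acceleration, a rate of convergence once reached is kept, and every concave curve can occur. Clusters of at most $s$ eigenvalues have no effect on the factor, while clusters of $s+1$ eigenvalues can make it arbitrarily large.

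The dependence of $C$ on the gap is optimal. Example~\ref{ex:three} shows that some power of $n$ and of $\kappa$ is needed, but we have not determined the best powers. We have also not treated finite precision arithmetic, or initial residual blocks in which some column is deterministic.

\end{document}
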